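\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\TT}{\mathbf T^s}
\newcommand{\RR}{\mathbf R}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\pp}{\boldsymbol p}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cond}[1]{\par\medskip\noindent\textbf{Condition #1.}\ }

\title{Generic Identifiability of the Sequential DINA Model:\\ Exact Conditions and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sequential DINA model describes partial-credit items that are solved step by step. Its known identifiability conditions rest on the first step of each item, and the proof that these first steps must form a complete $\QQ$-matrix uses zero guessing probabilities. What is required at typical parameter values has remained open. We give sufficient and necessary conditions for generic identifiability in two classes of tests. For items with at most three categories, we compute the rank of the $\mathbf T$-matrix for every $\QQ$-matrix. It is full exactly under a Hall-type condition, so $K$ attributes always need $K$ such items. Two further conditions complete a criterion that can be checked in polynomial time. For items with any number of categories, we treat tests in which each attribute has a pure step, at any position, in an item of its own. There the $\QQ$-matrix can be recovered as well, and a single item can identify an attribute if its steps are suitably ordered. Necessity holds at every interior parameter value. Sufficiency holds when the items are sparse relative to $K$ or enough groups of subjects are observed, and some requirement of this kind is unavoidable. Outside the two classes, deciding generic identifiability is coNP-hard, already with four categories.
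\end{abstract}

\section{Introduction}

Cognitive Diagnosis Models (CDMs) use item responses to determine which of $K$ binary attributes a subject possesses. In the DINA model (Junker and Sijtsma, 2001), an item has one success probability for subjects who have all the attributes listed for it in the $\QQ$-matrix, and a lower one for everyone else. Many assessments also award partial credit. The Sequential DINA model of Ma and de la Torre (2016) treats such an item as a chain of DINA steps, each with its own attributes, and records the number of steps passed before the first failure.

Identifiability is well understood for binary responses. Xu and Zhang (2016) and Gu and Xu (2019) characterized strict identifiability of the DINA parameters, and Gu and Xu (2021) and Lin and Xu (2026) studied the recovery of $\QQ$. Generic identifiability (Allman et al., 2009) permits a null set of exceptions. Gu (2022, 2023) showed that under this notion dependence among the attributes can make two items per attribute enough. Sufficient conditions are also available for general CDMs with binary or polytomous responses (Culpepper, 2019; Fang et al., 2019; Gu and Xu, 2020). Generic statements about those models do not transfer to the Sequential DINA model, which typically occupies a null subset of their parameter spaces.

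The closest work is Lin and Xu (2024). They proved that the Sequential DINA model is strictly identifiable if the first steps of the items satisfy the three binary conditions, which they call S1--S3. They also proved that S1, completeness of the first steps, is necessary, along with weaker forms S2$^*$ and S3$^*$ of the other two. Their proof for S1 sets guessing probabilities to zero, and they showed by example that later steps can help when guessing is possible. They asked how far the conditions can be relaxed for generic identifiability, and they named the recovery of $\QQ$ from polytomous responses as a further problem.

This paper addresses both questions. The main difficulty is that the steps of one item cannot be observed separately. A later step is seen only in subjects who passed the earlier ones, so the row space of the $\mathbf T$-matrix moves with the unknown parameters. Even the rank of this matrix was not known.

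We obtain four results. First, for items with at most three categories, the rank equals the number of attribute sets that are unions of steps from distinct items, and it is full exactly under a condition of the type of Hall (1935). Second, for the same items we give an exact criterion for generic identifiability, without assuming completeness. Third, for any number of categories we give an exact criterion under a weakened form of S1, and we recover $\QQ$ within that class. Both criteria are always necessary, and they are sufficient under explicit size bounds. Fourth, outside these two classes the problem is coNP-hard. The proofs use the $\mathbf T$-matrix of Liu et al.\ (2013) in the sequential form of Lin and Xu (2024), and the device of subtracting an item parameter from a response (Xu and Zhang, 2016; Xu, 2017). The idea that the remaining attributes supply extra equations appears in Gu (2022, 2023).

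Section 2 sets up the model. Section 3 states the results with examples, Section 4 applies them to a TIMSS design, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

\section{Model Setup}

Write $[n]=\{1,\dots,n\}$, $S+k=S\cup\{k\}$ and $S-k=S\setminus\{k\}$. We identify an attribute profile with the set $\alpha\subseteq[K]$ of attributes that the subject possesses.

Item $j\in[J]$ has response $R_j\in\{0,\dots,H_j\}$ and \emph{steps} $s=(j,l)$, $l\in[H_j]$. The row of $\QQ$ for step $s$ is identified with a nonempty set $q_s\subseteq[K]$, and we display an item as the list of these sets. A step is \emph{pure} if $|q_s|=1$. It \emph{lies in} $C$ if $q_s\subseteq C$. It \emph{splits} $C$ if $q_s$ contains some but not all attributes of $C$, and an item splits $C$ if one of its steps does. Put
\[
M_j=\bigcup_{l}q_{j,l},\qquad m_j=|M_j|,\qquad d=\max_s|q_s| .
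\]

Let $f_s(\alpha)=\beta_s^+$ if $q_s\subseteq\alpha$, and $f_s(\alpha)=\beta_s^-$ otherwise. The Sequential DINA model is
\begin{equation}\label{model}
P(R_1\ge r_1,\dots,R_J\ge r_J\mid\alpha)=\prod_{j=1}^J\prod_{l=1}^{r_j}f_{j,l}(\alpha),
\qquad 0<\beta_s^-<\beta_s^+<1 .
\end{equation}
The $\TT$-matrix has the entries (\ref{model}), with rows indexed by $r$ and columns by $\alpha$.

We allow $G\ge1$ observed groups of subjects, such as countries. They share the item parameters $\bb$, and group $g$ has its own positive profile proportions $\pp^{(g)}$. Write $\pp=(\pp^{(1)},\dots,\pp^{(G)})$. The usual model has $G=1$.

\paragraph{Identifiability.}
A parameter value $(\bb,\pp)$ is identifiable if no other value gives the same distribution of $\RR$ in every group. We call the model \emph{generically identifiable} if, for every $\bb$, the value $(\bb,\pp)$ is identifiable for Lebesgue almost every $\pp$. We call it \emph{nowhere identifiable} if no value is identifiable.

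\begin{remark}
The usual definition only asks that the exceptional pairs $(\bb,\pp)$ form a null set. Our criteria place a design in one of the two extreme classes above, so they apply to that definition too. For that definition it also makes no difference to admit competitors with $\beta_s^-=0$ or $\beta_s^+=1$, because the distributions they generate form a set of smaller dimension than the parameter space.
\end{remark}

\section{Identifiability}

Section 3.1 determines when $\TT$ has full column rank, which is equivalent to identifiability of $\pp$ for known $\bb$. Sections 3.2 and 3.3 give the two criteria, and Section 3.4 explains their limits.

\subsection{The rank of the $\TT$-matrix}

A \emph{selection} is a set $r$ of steps from distinct items. We write $r_j=l$ if $(j,l)\in r$, and $r_j=0$ if $r$ does not use item $j$. Its \emph{union} is $U(r)=\bigcup_{s\in r}q_s$. A set is \emph{attainable} if it is the union of a selection; in particular, the empty set is attainable. Let $N(S)$ be the set of items that have a step lying in $S$.

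\cond{T1} $|N(S)|\ge|S|$ for every $S\subseteq[K]$.

\begin{theorem}\label{thm:rank}
For every $\QQ$ and $\bb$, the rank of $\TT$ is at least the number of attainable sets. If $H_j\le2$ for all $j$, the two are equal, and the rank is $2^K$ if and only if T1 holds.
\end{theorem}

\begin{remark}
Counting response patterns suggests that about $0.63K$ items with three categories could suffice for full rank. Taking $S=[K]$ in T1 shows that $K$ items are needed, as for binary items. A fourth category changes this: the item $(\{1\},\{2\},\{1,2\})$ has rank 4, so $\lceil K/2\rceil$ items then suffice. The rank formula also stops at three categories, since $(\{1\},\{2\},\{1\})$ has rank 4 and only three attainable sets.
\end{remark}

\subsection{Identifiability with at most three categories}

Two more conditions are needed for the item parameters. The first concerns the $\beta_s^+$ and the second the $\beta_s^-$.

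\cond{T2} If $s$ is a step and no other step of the same item splits $q_s$, then at least $|q_s|+1$ items require some attribute of $q_s$.

\cond{T3} If a set $C$ with $|C|\ge2$ is split by fewer than $|C|$ items, then each attribute of $C$ is required by at least two steps that split $C$.

\begin{theorem}\label{thm:three}
Suppose $H_j\le2$ for all $j$.
\begin{enumerate}
\item[(a)] If one of T1--T3 fails, the model is nowhere identifiable, for every $G$.
\item[(b)] If T1--T3 hold and
\begin{equation}\label{size1}
G\cdot\max\{1,\,2^{K-3d}\}>4d,
\end{equation}
the model is generically identifiable.
\item[(c)] Whether T1--T3 all hold can be decided in time polynomial in $J$ and $K$.
\end{enumerate}
\end{theorem}

For a single group, T1--T3 are thus sufficient and necessary once $K>3d+\log_2(4d)$. With more than $4d$ groups they are sufficient and necessary for every $\QQ$-matrix. For binary items they reduce to completeness and two items per attribute, in line with Gu (2022, 2023).

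\begin{example}
Suppose attributes 1 and 2 occur in the item $(\{1\},\{2\})$, and every other step requires both or neither of them. Then T3 fails for $C=\{1,2\}$. The model is nowhere identifiable, however many items require both attributes.
\end{example}

\begin{example}
Take $K=2n$ attributes $a_i,b_i$, with $i$ read modulo $n\ge2$, and the $K$ items
\[
(\{a_i\},\{b_i\}),\qquad(\{a_i,b_i\},\{b_i,a_{i+1}\}).
\]
No $b_i$ has a pure first step, so S1 fails. Conditions T1 and T2 are immediate. If $|C|\ge2$ and $C$ meets $\{a_i,b_i\}$, both items with index $i$ split $C$, so T3 holds. One group gives generic identifiability for $K\ge10$, with the fewest items that Theorem~\ref{thm:rank} allows.
\end{example}

\subsection{Identifiability with any number of categories}

We now allow arbitrary $H_j$ and weaken S1 by letting the pure steps occupy any position.

\cond{A1} Some selection consists of $K$ steps with the sets $\{1\},\dots,\{K\}$.
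\medskip

We call these steps \emph{anchors} and call $\QQ$ \emph{anchored}.

\cond{A2} Suppose attribute $k$ is required by only one item. List the sets of the steps that require $k$, in their order in that item, as $C_1,\dots,C_u$. Then there is no $v$ with
\[
C_1\supseteq\dots\supseteq C_v=\{k\}\subseteq\dots\subseteq C_u .
\]

In particular, A2 holds if every attribute is required by at least two items.

\begin{theorem}\label{thm:anch}
Suppose A1 holds.
\begin{enumerate}
\item[(a)] If A2 fails, the model is nowhere identifiable, for every $G$.
\item[(b)] Suppose
\begin{equation}\label{size2}
G\cdot2^{K-m_j}>\max\{8,\;2(H_j+m_j)\}\qquad\text{for all }j .
\end{equation}
Then the following holds for every $\bb$ and almost every $\pp$. If an anchored $\bar\QQ$ with $K$ attributes and parameters $(\bar\bb,\bar\pp)$ give the same response distributions, then $\bar\QQ=\QQ$ after relabeling the attributes. If A2 holds, then also $(\bar\bb,\bar\pp)=(\bb,\pp)$ after this relabeling.
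\end{enumerate}
\end{theorem}

Under A1 and (\ref{size2}), A2 is therefore sufficient and necessary for generic identifiability, with $\QQ$ known or unknown. This covers all designs that satisfy S1 and (\ref{size2}). The necessary conditions S1, S2$^*$ and S3$^*$ for strict identifiability can each fail in a generically identifiable design.

\begin{example}
Let $K\ge6$ and $G=1$, and give each of the attributes $2,\dots,K$ two pure binary items. Add one more item, the only one that requires attribute 1. If it is $(\{1\},\{1,2\},\{1\})$, the model is generically identifiable. If the same steps are ordered as $(\{1\},\{1\},\{1,2\})$, the model is nowhere identifiable.
\end{example}

\subsection{Limits of the two criteria}

The size bounds cannot simply be removed. The next result also shows that, for binary items with $m_j\ge3$, the threshold in (\ref{size2}) is sharp up to a factor smaller than three.

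\begin{proposition}\label{prop:size}
Let $M\subseteq[K]$ with $|M|=m\ge2$. Consider the binary test with one item that requires $M$, one pure item for each attribute in $M$, and two pure items for each other attribute. It satisfies T1--T3, A1 and A2. If $G\cdot2^{K-m}<m$, then for every $\bb$ and almost every $\pp$ the value $(\bb,\pp)$ is not identifiable.
\end{proposition}

Theorem~\ref{thm:three} restricts the number of categories, and Theorem~\ref{thm:anch} assumes anchors. Unless $\mathrm P=\mathrm{NP}$, no efficient criterion can do without both assumptions.

\begin{theorem}\label{thm:hard}
For each fixed $G$, deciding from $\QQ$ whether the model is generically identifiable is coNP-hard, even if $H_j\le3$ for all $j$ and $d\le3$.
\end{theorem}

\section{Data Example}

Lin and Xu (2024, Table 4) examine the TIMSS 2007 design of Ma and de la Torre (2016), which has $K=8$. Its three-category items are
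\[
(\{1,6,8\},\{1,6,8\}),\qquad(\{2,3,5\},\{7\}),\qquad(\{2,3,4\},\{2,3,4\}).
\]
Its binary items require $\{1,2\}$, $\{2,3,5\}$, $\{2,4\}$, $\{2,3,5,7\}$, $\{1,2,6,8\}$ and, three times, $\{2,3\}$. They show that strict identifiability fails and suggest generic identifiability as a possible relaxation. Since $N(\{1\})=\emptyset$, the model is in fact nowhere identifiable.

Theorem~\ref{thm:rank} measures the loss. The attainable sets that avoid attributes 2 and 7 are $\emptyset$ and $\{1,6,8\}$. Those that contain 2 and avoid 7 meet $\{1,6,8\}$ in one of three ways, $\{3,5\}$ in one of three ways, and $\{4\}$ in one of two ways, and only $\{2\}$ is missing. Attribute 7 can be added freely. Hence the rank is $2(2+17)=38$ out of $256$, for every $\bb$.

Now add one pure binary item for each attribute other than 7. The second step $\{7\}$ serves as the remaining anchor, every attribute occurs in two items, and (\ref{size2}) holds with $G=1$. The enlarged test still violates S1, but by Theorem~\ref{thm:anch} it is generically identifiable.

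\section{Discussion}

Away from zero guessing probabilities, the first steps of the items lose their special role. What matters is which steps can be combined across distinct items and, for an attribute confined to one item, how the steps are ordered. A simple design rule follows: under (\ref{size2}), it is enough to give each attribute a pure step in its own item and to require it in one other item.

Three questions remain. Our sufficiency results do not cover a single group with few attributes, such as the two-attribute examples of Lin and Xu (2024), and we do not claim that the factor 3 in (\ref{size1}) is optimal. The $\QQ$-matrix is recovered only among anchored competitors. Finally, we have not described the exceptional set of proportions, near which estimation may be difficult (Gu, 2022).

\appendix
\section{Supplementary Material}

Section A.1 proves Theorem~\ref{thm:rank}, and Section A.2 reduces generic identifiability to comparisons of small subtests. Sections A.3 and A.4 prove the two criteria, and Section A.5 proves the results of Section 3.4.

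Throughout, $Y_{j,l}=I(R_j\ge l)$ and $\delta_s=\beta_s^+-\beta_s^-$. Bars denote competing quantities. We write $L(\bb)$, or $L(\QQ,\bb)$, for the linear span of the $2^K$ conditional distributions of $\RR$. Its dimension is the rank of $\TT$.

\subsection{Proof of Theorem \ref{thm:rank}}

For a selection $r$, put $Z_r=\prod_{(j,l)\in r}(Y_{j,l}-\beta_{j,l}^-Y_{j,l-1})$. The $Z_r$ form a basis of the functions of $\RR$, and by (\ref{model}),
\begin{equation}\label{tri}
E(Z_r\mid\alpha)>0\ \text{ if }U(r)\subseteq\alpha,\qquad E(Z_r\mid\alpha)=0\ \text{ otherwise}.
\end{equation}
Functions of this form with distinct unions are linearly independent: evaluate a combination at a minimal union with nonzero coefficient. They lie in the row space of $\TT$, which proves the lower bound.

For the rest of this section let $H_j\le2$. Let $B(U)$ be the set of items whose second step lies in $U$ and whose first step does not. With $U=U(r)$, define
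\begin{align}
X_r&=\frac{Z_r}{\prod_{s\in r}\delta_s}\ \prod_{j:\,r_j=2,\ q_{j,1}\subseteq U}\frac1{\beta_{j,1}^+}\ \prod_{j\in B(U):\,r_j=0}Y_{j,1},\notag\\
\Psi_r(\alpha)&=\prod_{s\in r}\frac{f_s(\alpha)-\bar\beta_s^-}{\bar\delta_s}\ \prod_{j:\,r_j=2,\ q_{j,1}\subseteq U}\frac{f_{j,1}(\alpha)}{\bar\beta_{j,1}^+}.\label{psi}
\end{align}

\begin{lemma}\label{lem:L}
The space $L(\bb)$ consists of the signed measures under which the integral of $X_r$ depends on $r$ only through $U(r)$. Its dimension is the number of attainable sets. Moreover, $L(\bb)\subseteq L(\bar\bb)$ if and only if $\Psi_r$ depends on $r$ only through $U(r)$.
\end{lemma}

\begin{proof}
An item in $B(U)$ has $r_j\in\{0,2\}$, and in both cases it contributes a factor $f_{j,1}$. Thus
\[
E(X_r\mid\alpha)=I(U\subseteq\alpha)\prod_{j\in B(U)}f_{j,1}(\alpha),
\]
which depends only on $U$. Hence $L(\bb)$ lies in the stated space.

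Writing $Y_{j,1}=\beta_{j,1}^-+(Y_{j,1}-\beta_{j,1}^-)$ shows that $X_r$ is a positive multiple of $Z_r$ plus a combination of the $Z_{r'}$ with $r'\supsetneq r$. So the $X_r$ form a basis, and the stated space has one dimension for each attainable set. By the lower bound it equals $L(\bb)$.

Finally, under $\bb$ the conditional mean of $\bar X_r$ is $\Psi_r\prod_{j\in B(U)}f_{j,1}$. The last product is positive and depends only on $U$, which gives the last claim.
\end{proof}

\paragraph{A merging procedure.}
Fix a set $S$ of attributes and a set $\cJ$ of items. Begin with the singletons of $S$ as blocks. While some unused item of $\cJ$ has its two steps lying in two different blocks, merge these blocks and mark the item as used. Each block $C$ is then built from a set $I_C$ of $|C|-1$ items, all of whose steps lie in $C$. It has two properties.
\begin{enumerate}
\item[(P1)] No selection from $I_C$ has union $C$.
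\item[(P2)] For each $k\in C$, some selection from $I_C$ has a union containing $C-k$.
\end{enumerate}
Both follow by induction on the merges. For (P1), the merging item contributes to at most one of the two parts, and the other part cannot be covered by its own items. For (P2), apply (P2) to the part containing $k$. In the other part, use the step of the merging item together with (P2) for an attribute of that step.

Call a final block $C$ \emph{stuck} if no unused item of $\cJ$ has a step lying in it. Then $N(C)\cap\cJ=I_C$, so $C$ is not attainable from $\cJ$. At the end, each unused item has steps lying in at most one block. This gives two more properties.
\begin{enumerate}
\item[(P3)] If no block is stuck, $S$ is attainable from $\cJ$. Indeed, each block has an unused item of its own, and (P2) covers the rest of the block.
\item[(P4)] If $|N(S)\cap\cJ|<|S|$, some block is stuck. Indeed, with $b$ blocks there are $|S|-b$ used items, which leaves at most $b-1$ unused items in $N(S)\cap\cJ$.
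\end{enumerate}

Take $\cJ=[J]$. A stuck block violates T1, so under T1 every set is attainable by (P3). If T1 fails, (P4) gives a set that is not attainable. This proves Theorem~\ref{thm:rank}.\qed

\medskip
We record two consequences for later use.

\begin{lemma}\label{lem:stuck}
Run the procedure on $[K]$ with the items $\cJ$. Every set that contains none of the stuck blocks is attainable from $\cJ$.
\end{lemma}

\begin{proof}
If $S$ is not attainable, a run on $S$ has a stuck block $C$. The items of $\cJ$ with a step lying in $C$ have both steps in $C$, and there are $|C|-1$ of them. Hence the run on $[K]$ never merges a block inside $C$ with a block outside it. Its merges inside $C$ form a complete run on $C$, so by (P4) one of its stuck blocks lies in $C$.
\end{proof}

Under T1, let $\cD_j$ be the family of stuck blocks of a run on $[K]$ with $\cJ=[J]-j$. Its members are disjoint. Each $D\in\cD_j$ has $N(D)=I_D+j$, so a step of item $j$ lies in $D$.

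\begin{lemma}\label{lem:closed}
Assume T1. Let $C\ne\emptyset$, and let $I$ be a set of fewer than $|C|$ items that contains $N(C-k)$ for all $k\in C$. Then all steps of the items in $I$ lie in $C$, and no selection from $I$ has union $C$.
\end{lemma}

\begin{proof}
By T1, $N(C-k)=I$ for every $k\in C$. So each item of $I$ has a step in $C$ avoiding any prescribed attribute, and therefore has two steps in $C$. A run on $C$ with the items $I$ has a stuck block by (P4). A proper subset $C'$ of $C$ has $N(C')\subseteq I$ and $|N(C')|\ge|C'|$, so it cannot be stuck. Thus $C$ itself is stuck.
\end{proof}

\subsection{Reduction to subtests}

Here the $H_j$ are arbitrary. A \emph{subtest} $\tau$ consists of a set $I$ of items and a window of consecutive steps in each of them. It is itself a sequential design, with a space $L_\tau(\QQ,\bb)$. Let $n$ be its number of steps, and let $U$ be a set in which all these steps lie. Let $W$ be the space of functions $E(h\mid\alpha)$, where $h$ depends only on the responses outside $I$. Let $w$ be the least dimension of the restriction of $W$ to a subcube $\{\alpha:\alpha\cap U=\gamma\}$, $\gamma\subseteq U$. These quantities refer to the true $(\QQ,\bb)$. Call $\tau$ \emph{admissible} if $Gw>2n$ for some such $U$.

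\begin{lemma}\label{lem:sub}
Fix $\QQ$ and $\bb$. For almost every $\pp$, each $(\bar\QQ,\bar\bb,\bar\pp)$ with $K$ attributes and the same response distributions satisfies
\begin{equation}\label{incl}
L_\tau(\QQ,\bb)\subseteq L_\tau(\bar\QQ,\bar\bb)\qquad\text{for every admissible }\tau .
\end{equation}
It also satisfies $\bar\beta_s^-<\beta_s^+$ and $\beta_s^-<\bar\beta_s^+$ for every step $s$.
\end{lemma}

\begin{proof}
For $s=(j,l)$, the probability $P(R_j\ge l\mid R_j\ge l-1)$ lies in both $(\beta_s^-,\beta_s^+)$ and $(\bar\beta_s^-,\bar\beta_s^+)$. This gives the inequalities.

Fix $\bar\QQ$ and an admissible $\tau$; there are finitely many choices. Let $\chi$ indicate that every item of $I$ reaches its window, and put $F(\alpha)=E(\chi\mid\alpha)>0$. Given $\alpha$ and $\chi=1$, the scores within the windows follow the model $\tau$, independently of the responses outside $I$.

Let $\sigma$ be a function of the window scores that is annihilated by $L_\tau(\bar\QQ,\bar\bb)$. Its true conditional mean $\varphi$ in the subtest depends only on $\alpha\cap U$. For every function $h$ of the responses outside $I$, the competing model gives $E(\chi\sigma h)=0$ in each group. Therefore
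\begin{equation}\label{orth}
\pp^{(g)}\perp F\varphi W\qquad\text{for all $g$ and all such $\sigma$}.
\end{equation}
If the inclusion (\ref{incl}) fails, some $\varphi$ is a nonzero constant on one of the subcubes, and then $\dim(F\varphi W)\ge w$.

Let $\bar\bb_\tau\in\mathbb R^{2n}$ be the competing parameters of $\tau$, and let $\pp$ range over the positive orthant of $\mathbb R^{G2^K}$. The pairs $(\bar\bb_\tau,\pp)$ for which the inclusion fails and (\ref{orth}) holds form a semialgebraic set. Its fibers over $\bar\bb_\tau$ have dimension at most $G2^K-Gw$. The dimension of a semialgebraic set is at most that of the base plus that of the largest fiber, and projection does not increase it (Bochnak et al., 1998). So the exceptional $\pp$ lie in a set of dimension at most $G2^K-Gw+2n<G2^K$. This set is invariant under rescaling each $\pp^{(g)}$, so it meets the product of the simplices in a null set.
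\end{proof}

In the sufficiency proofs we fix such a $\pp$ and such a competitor.

\begin{lemma}\label{lem:cover}
Let the steps $s,t_1,\dots,t_u$ of distinct items form an admissible subtest, and suppose $\bar q_s\subseteq\bigcup_i\bar q_{t_i}$. Then $q_s\subseteq\bigcup_iq_{t_i}$ and $\bar\beta_s^+=\beta_s^+$. If $q_s\not\subseteq\bigcup_{i\ge2}q_{t_i}$, then also $\bar\beta_{t_1}^-=\beta_{t_1}^-$.
\end{lemma}

\begin{proof}
We have $(\bar f_s-\bar\beta_s^+)\prod_i(\bar f_{t_i}-\bar\beta_{t_i}^-)\equiv0$, so (\ref{incl}) gives
\[
(f_s-\bar\beta_s^+)\prod_i(f_{t_i}-\bar\beta_{t_i}^-)\equiv0 .
\]
At $\alpha=\bigcup_iq_{t_i}$ the product over $i$ is positive. Hence $f_s(\alpha)=\bar\beta_s^+>\beta_s^-$, which gives the first two claims. For the last claim take $\alpha=\bigcup_{i\ge2}q_{t_i}$. Neither $s$ nor $t_1$ lies in $\alpha$, and only the factor of $t_1$ can vanish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

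\begin{proof}[Proof of sufficiency]
Here $\bar\QQ=\QQ$. Consider a subtest whose steps have union $U$, and let $e$ be the number of its items that have a step not lying in $U$. By Theorem~\ref{thm:rank}, the rows of $\TT$ span all functions on each subcube $\{\alpha\cap U=\gamma\}$. On this subcube $f_s$ is constant for the steps lying in $U$. So the rows of a single item of the subtest span at most two dimensions, and only one if all its steps lie in $U$. Therefore $w\ge\max\{1,2^{K-|U|-e}\}$. By (\ref{size1}), the subtest is admissible if
\begin{equation}\label{small}
n\le2d\qquad\text{and}\qquad|U|+e\le3d .
\end{equation}
When we choose a selection to attain a set $S$, we take one with at most $|S|$ steps. To \emph{compare} two selections $r,r'$ with the same union means to apply (\ref{incl}) and Lemma~\ref{lem:L} to the subtest formed by $r\cup r'$. This gives $\Psi_r=\Psi_{r'}$, where the second product in (\ref{psi}) now involves only items with both steps in the subtest.

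\paragraph{Step 1: nested steps.}
If $q_t\subseteq q_s$ for steps of different items, Lemma~\ref{lem:cover} gives $\bar\beta_t^+=\beta_t^+$ and $\bar\beta_s^-=\beta_s^-$. Here $n=2$ and $|U|+e\le d+2$. By T1, every step that is not pure contains a step of another item, so its $\beta^-$ is identified.

\paragraph{Step 2: the remaining $\beta_s^-$.}
Let $s$ be a step of item $j$ with $q_s=\{k\}$, where no other item has a step $\{k\}$. We find selections $r,r'$ with the same union $U$ such that $s$ is the only step of $r$ requiring $k$, and $r'$ has a step $t$ that requires $k$ and is not pure. At $\alpha=U-k$, Step 1 then gives $\Psi_{r'}=0$, while $\Psi_r$ is a positive multiple of $\beta_s^--\bar\beta_s^-$. So the comparison identifies $\beta_s^-$.

We have $\{k\}\in\cD_j$. There is at most one other member $D$ of $\cD_j$, and the other step of $j$ lies in it. By T2, some step of another item requires $k$, and it is not pure.

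\emph{Case 1: some step $t$ requires $k$, is not pure, and $q_t-k$ contains no member of $\cD_j$.} Take $r'=\{t\}$. Form $r$ from $s$ and a selection that avoids $j$ and has union $q_t-k$, which exists by Lemma~\ref{lem:stuck}. Then $e\le n\le d+1$ and $|U|\le d$, so (\ref{small}) holds.

\emph{Case 2: there is no such step.} Then $D$ exists, and every step other than $s$ that requires $k$ contains $C=D+k$. The set $I_D+j$ has $|C|-1$ items. By T1, an item outside it has a step $t$ lying in $C$. This step does not lie in $D$, so it requires $k$ and $q_t=C$. Since $s$ is the only step that splits $C$ and requires $k$, T3 gives an item outside $I_D+j$ with a step $t'$ that splits $C$. This step avoids $k$ and meets $D$.

Form $r$ from $s$, $t'$ and a selection from $I_D$ that covers $D\setminus q_{t'}$, using (P2). Its union is $U=C\cup q_{t'}$. If $t$ and $t'$ belong to different items, take $r'=\{t,t'\}$. Suppose they belong to the same item $i$. Neither step lies in $q_{t'}\setminus C$, so this set contains no member of $\cD_i$. Form $r'$ from $t$ and a selection that avoids $i$ and has union $q_{t'}\setminus C$. In both cases $|U|\le2d-1$, $e\le\max\{2,d-1\}$ and $n\le3+(d-2)+(d-1)$, so (\ref{small}) holds.

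\paragraph{Step 3: the $\beta_s^+$.}
Let $s$ be a step of item $j$. There are three cases.

(i) \emph{$q_s$ contains no member of $\cD_j$.} Then $q_s$ is attainable without item $j$, and Lemma~\ref{lem:cover} applies with $e\le n\le d+1$ and $|U|\le d$.

(ii) \emph{$q_s=D\in\cD_j$, and no other step of $j$ splits $D$.} By T2, an item outside $I_D+j$ has a step that meets $D$. By (P2), this step and a selection from $I_D$ cover $D$. Lemma~\ref{lem:cover} applies with $n\le d+1$, $|U|\le2d-1$ and $e\le2$.

(iii) \emph{Otherwise.} Then $q_s$ contains some $D\in\cD_j$, and item $j$ has another step $t$. Either $q_s\ne D$ and $t$ lies in $D$, or $q_s=D$ and $t$ splits $D$. Both steps meet $D$, so $\cD_j=\{D\}$. The step $t$ falls under (i) or (ii), so $\bar\beta_t^+=\beta_t^+$.

Neither $q_t\setminus q_s$ nor $q_s\setminus q_t$ contains $D$, so both are attainable without item $j$. Add selections with these unions to $s$ and to $t$, respectively. This gives two selections with union $U=q_s\cup q_t$, and $n\le2d$, $|U|\le2d-1$. If $q_s\neq D$, nothing is added to $s$. If $q_s=D$, the steps added to $t$ come from $I_D$. In both cases $e\le d-1$, so we may compare the two selections.

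Each added step lies in $q_s$ or in $q_t$, so its $\beta^+$ is identified by Step 1. At $\alpha=U$ the comparison therefore reduces to
\[
\frac{\beta_{j,1}^+-\beta_{j,1}^-}{\bar\beta_{j,1}^+-\beta_{j,1}^-}
=\frac{\beta_{j,2}^+-\beta_{j,2}^-}{\bar\beta_{j,2}^+-\beta_{j,2}^-}\cdot\frac{\beta_{j,1}^+}{\bar\beta_{j,1}^+}.
\]
If $t=(j,1)$, this identifies $\beta_{j,2}^+$. If $t=(j,2)$, it gives $\beta_{j,1}^-(\beta_{j,1}^+-\bar\beta_{j,1}^+)=0$, which identifies $\beta_{j,1}^+$.

Thus $\bar\bb=\bb$, and full column rank gives $\bar\pp=\pp$.
\end{proof}

\begin{proof}[Proof of necessity]
If T1 fails, $\TT$ has a nonzero kernel vector. Its entries sum to zero, and a small multiple of it can be added to any $\pp^{(g)}$.

Now assume T1. It suffices to find $\bar\bb\ne\bb$ arbitrarily close to $\bb$ with $L(\bb)\subseteq L(\bar\bb)$. By full column rank, the solution of $\TT(\bar\bb)\bar\pp^{(g)}=\TT(\bb)\pp^{(g)}$ is then close to $\pp^{(g)}$, and hence is a positive probability vector. We verify the inclusion by Lemma~\ref{lem:L}.

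\paragraph{Necessity of T2.}
Let T2 fail for the step $s$ of item $j$, and put $C=q_s$. Lemma~\ref{lem:closed} applies to the other items that require an attribute of $C$. So $C\subseteq U(r)$ if and only if $r$ uses a step of $j$ that contains $C$.

Change only the $\beta^+$ of item $j$, and put $\omega_l=\delta_{j,l}/\bar\delta_{j,l}$ and $\nu=\beta_{j,1}^+/\bar\beta_{j,1}^+$. Then $\Psi_r=c_r\,I(U(r)\subseteq\alpha)$, where $c_r=1$ if $r_j=0$ and $c_r=\omega_1$ if $r_j=1$. If $r_j=2$, then $c_r=\omega_2\nu$ when $q_{j,1}\subseteq U(r)$, and $c_r=\omega_2$ otherwise.

If item $j$ has no other step, or its other step is disjoint from $C$, change only $\beta_s^+$. Then $c_r=\delta_s/\bar\delta_s$ if $C\subseteq U(r)$, and $c_r=1$ otherwise. If the other step contains $C$, change both parameters subject to $\omega_1=\omega_2\nu$. Then $c_r=1$ if $C\not\subseteq U(r)$, $c_r=\omega_1$ if $q_{j,1}\subseteq U(r)$, and $c_r=\omega_2$ in the remaining case. In both situations $c_r$ depends only on $U(r)$.

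\paragraph{Necessity of T3.}
Let T3 fail for $C$ and $k\in C$. By T1 there is a step $s$ with $q_s=\{k\}$. It splits $C$, so every other step that requires $k$ contains $C$. Lemma~\ref{lem:closed} applies to the items that split $C$. Hence a selection whose union contains $C$ has a step that contains $C$.

Change only $\beta_s^-$, and let $U=U(r)$. If $k\notin U$ or $C\subseteq U$, the steps of $r$ other than $s$ already have union $U$, and $\Psi_r=I(U\subseteq\alpha)$. Otherwise $s$ is the only step lying in $U$ that requires $k$. Then $s\in r$ and
\[
\Psi_r=I(U-k\subseteq\alpha)\,(f_s-\bar\beta_s^-)/\bar\delta_s .
\]
Again $\Psi_r$ depends only on $U$.
\end{proof}

\begin{proof}[Proof of part (c)]
By Lemma~\ref{lem:stuck} and Theorem~\ref{thm:rank}, T1 holds exactly when one run on $[K]$ with all items has no stuck block. Condition T2 is checked directly. The sufficiency proof uses T3 only for the sets $D+k$ with $D\in\cD_j$, of which there are at most $2JK$. Together with T1 and T2, these instances give generic identifiability for large $G$. By part (a) they therefore imply all of T3, and it is enough to check them.
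\end{proof}

\subsection{Proof of Theorem \ref{thm:anch}}

We begin with a calculation for an item $j$ that carries the anchor of attribute $k$. Let $\theta_\alpha$ be the distribution of $R_j$ given $\alpha$. For a positive distribution $\theta$ and $s=(j,l)$, let $h_s(\theta)=\theta(R_j\ge l)/\theta(R_j\ge l-1)$. These passing rates determine $\theta$.

For a profile $\gamma\not\ni k$, call a step $s$ of this item \emph{active at $\gamma$} if $k\in q_s\subseteq\gamma+k$. Let $\pi_s(\gamma)$ be the product of $\beta_t^+/\beta_t^->1$ over the active steps $t$ that precede $s$. Let $\theta=u\theta_\gamma+v\theta_{\gamma+k}$ be a positive distribution, where $u,v$ are real and $u+v=1$. By (\ref{model}), $h_s(\theta)=f_s(\gamma)$ for inactive $s$, while
\begin{equation}\label{line}
u\,\{h_s(\theta)-\beta_s^-\}=v\,\pi_s(\gamma)\,\{\beta_s^+-h_s(\theta)\}\qquad\text{for active }s .
\end{equation}
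In particular, for active $s$, $h_s(\theta)=\beta_s^-$ forces $\theta=\theta_\gamma$, and $h_s(\theta)=\beta_s^+$ forces $\theta=\theta_{\gamma+k}$. We also write
\[
\eta_s=(\beta_s^+-\bar\beta_s^+)/(\bar\beta_s^+-\beta_s^-).
\]

\begin{proof}[Proof of sufficiency]
Fix any anchors for $\QQ$. If the anchors of the attributes outside $U$ belong to items outside a subtest, then (\ref{tri}) gives $w=2^{K-|U|}$. By (\ref{size2}), two kinds of subtests are therefore admissible:
\begin{enumerate}
\item[(I)] a step of item $j$ and the anchor of an attribute $k$ in another item, with $U=M_j+k$;
\item[(II)] all of item $j$ and those anchors of attributes in $M_j$ that belong to other items, with $U=M_j$.
\end{enumerate}

\paragraph{Step 1: common anchors.}
Let $a_k$ be the anchor of $k$ for $\QQ$, and fix anchors for $\bar\QQ$. Suppose $\bar q_{a_k}$ contains an attribute $\lambda(k)$ whose $\bar\QQ$-anchor $t_k$ belongs to another item. Then Lemma~\ref{lem:cover} gives $q_{t_k}=\{k\}$. Otherwise $\bar q_{a_k}$ is the single attribute $\lambda(k)$ anchored for $\bar\QQ$ in the same item, and we put $t_k=a_k$. In both cases $q_{t_k}=\{k\}$, $\bar q_{t_k}=\{\lambda(k)\}\subseteq\bar q_{a_k}$, and $t_k$ belongs to the item that anchors $\lambda(k)$ for $\bar\QQ$.

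Suppose $\lambda(k)=\lambda(k')$ with $k\ne k'$. Then $t_k$ and $t_{k'}$ belong to one item, and one of $a_k,a_{k'}$, say $a_{k'}$, belongs to another. Lemma~\ref{lem:cover} gives $q_{t_k}\subseteq q_{a_{k'}}$, which is false. So $\lambda$ is a permutation. After relabeling, the $t_k$ are anchors for both matrices, and we use them from now on. Applying Lemma~\ref{lem:cover} to subtests of type (I) with these anchors gives $\bar M_j\subseteq M_j$ for all $j$.

\paragraph{Step 2: anchors in other items.}
Fix $j$ and put $M=M_j$. Let $M^\circ$ consist of the attributes of $M$ anchored in other items, so that $|M\setminus M^\circ|\le1$. For the subtest $\tau$ of type (II),
\[
L_\tau(\QQ,\bb)=\bigoplus_{\gamma\subseteq M^\circ}\ell_\gamma\otimes\mu_\gamma .
\]
Here $\mu_\gamma$ is the distribution of the outcomes of the anchors of $M^\circ$ given $\gamma$, and these distributions form a basis. The space $\ell_\gamma$ is spanned by the distributions of $R_j$ for the profiles with $\alpha\cap M^\circ=\gamma$. It has dimension 2 if item $j$ carries an anchor, and dimension 1 otherwise. The same description holds for the competitor, because $\bar M_j\subseteq M$. Both spaces have dimension $2^{|M|}$, so by (\ref{incl}) they are equal.

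Let $a$ be the anchor of some $k'\in M^\circ$, with binary outcome $y$. For $c\in\mathbb R$, consider the linear map that multiplies a measure by $y-c$ and sums over $y$. If $c\in\{\bar\beta_a^-,\bar\beta_a^+\}$, this map annihilates half of the summands of the competing space. Its image then has dimension at most $2^{|M|-1}$.

If $c\notin\{\beta_a^-,\beta_a^+\}$, the image of the true space is the space of the subtest with $a$ deleted. In that subtest all subsets of $M-k'$ are attainable, and so is a step of item $j$ that requires $k'$. By Theorem~\ref{thm:rank}, the image has dimension greater than $2^{|M|-1}$.

It follows that $\bar\beta_a^\pm=\beta_a^\pm$. Therefore $\bar\mu_\gamma=\mu_\gamma$ and $\bar\ell_\gamma=\ell_\gamma$ for all $\gamma\subseteq M^\circ$.

\paragraph{Step 3: the $\QQ$-matrix.}
If item $j$ carries no anchor, $\ell_\gamma$ contains only one distribution. So $\bar f_s=f_s$ for all its steps, which identifies $q_s$ and $\beta_s^\pm$.

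Suppose it carries the anchor $a$ of attribute $k$. A step is active at $\gamma$ exactly when its passing rate is not constant on the positive distributions in $\ell_\gamma$. So the two models have the same active steps at each $\gamma$. This determines which steps require $k$, and their sets. For the other steps the constant rate gives $\bar f_s=f_s$. Hence $\bar\QQ=\QQ$.

\paragraph{Step 4: the steps of item $j$ that require $k$.}
Assume A2. It remains to show $\bar\theta_{M^\circ}=\theta_{M^\circ}$ and $\bar\theta_M=\theta_M$, which identify the $\beta^-$ and the $\beta^+$ of these steps. Both competing distributions lie in $\ell_{M^\circ}$. If another item requires $k$, Step 2 for that item gives $\bar\beta_a^\pm=\beta_a^\pm$. Then (\ref{line}) with $s=a$ gives both equalities.

Otherwise, by A2, there are steps $s,t$ that require $k$, with $t$ strictly between $s$ and $a$ and $q_t\not\subseteq q_s$. The step $t$ is not pure, so it is inactive at $\emptyset$ and $\bar\beta_t^-=\beta_t^-$. It is active at $M^\circ$, so (\ref{line}) gives $\bar\theta_{M^\circ}=\theta_{M^\circ}$.

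Now apply (\ref{line}) to $\bar\theta_{\gamma+k}$, for any $\gamma$ at which $s$ is active. We have $v\ne0$ because $\bar\beta_a^+>\beta_a^-$, and so
\[
\eta_s\pi_s(\gamma)=u/v=\eta_a\pi_a(\gamma).
\]
Take $\gamma=q_s-k$ and $\gamma=M^\circ$. The ratio $\pi_s/\pi_a$ has different values at these two profiles. Indeed, the active steps between $s$ and $a$ at the second include those at the first, and $t$ in addition. Hence $\eta_s=\eta_a=0$, and $\bar\theta_M=\theta_M$.

Thus $\bar\bb=\bb$. By A1 and Theorem~\ref{thm:rank}, $\TT$ has full column rank, so $\bar\pp=\pp$.
\end{proof}

\begin{proof}[Proof of necessity]
Let A2 fail for attribute $k$ and item $j$, and take as the anchor $a$ the step with the set $C_v$. If a step $s$ is active at $\gamma$, so are all steps between $s$ and $a$ that require $k$. Hence $\rho_s=\pi_s(\gamma)/\pi_a(\gamma)$ is the same for all $\gamma$ at which $s$ is active.

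For small $\varepsilon>0$, define $\bar\beta_s^+$ by $\eta_s=\varepsilon/\rho_s$ for the steps that require $k$. Leave all other item parameters unchanged. For $\gamma\subseteq[K]-k$, let $u_\gamma+v_\gamma=1$ and $u_\gamma/v_\gamma=\varepsilon\pi_a(\gamma)$. Comparing passing rates by (\ref{line}) gives
\[
\bar\theta_\gamma=\theta_\gamma,\qquad\bar\theta_{\gamma+k}=u_\gamma\theta_\gamma+v_\gamma\theta_{\gamma+k}.
\]
No other item depends on $k$. So in each group the proportions
\[
\bar p_{\gamma+k}=p_{\gamma+k}/v_\gamma,\qquad\bar p_\gamma=p_\gamma-u_\gamma\bar p_{\gamma+k}
\]
reproduce the response distribution, and they are positive for small $\varepsilon$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:size} and Theorem \ref{thm:hard}}

\begin{proof}[Proof of Proposition \ref{prop:size}]
The conditions are immediate. Index the pure item of $k\in M$ by $k$, and vary only the $m$ parameters $\bar\beta_k^-$. By Lemma~\ref{lem:L}, the distribution of group $g$ lies in $L(\bar\bb)$ if and only if
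\[
\sum_{\alpha\supseteq U\setminus M}p_\alpha^{(g)}\Big\{\prod_{k\in M}\frac{f_k(\alpha)-\bar\beta_k^-}{\bar\delta_k}-I(M\subseteq\alpha)\Big\}=0\qquad\text{for all }U\supseteq M .
\]
Over all groups these are $G2^{K-m}<m$ equations. At $\bar\bb=\bb$, the derivative with respect to $\bar\beta_k^-$ is $-\delta_k^{-1}\sum_{\alpha\supseteq U-k,\ k\notin\alpha}p_\alpha^{(g)}$. These linear forms in $\pp$ are linearly independent as $(g,U,k)$ varies. So the Jacobian has full row rank for almost every $\pp$, and the implicit function theorem gives solutions $\bar\bb\ne\bb$ arbitrarily close to $\bb$. As in Section A.3, they have positive proportions $\bar\pp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from unsatisfiability of 3-CNF formulas. An assignment is encoded as a path with forbidden subsets, an idea due to Gabow et al.\ (1976). Given a formula in $n\ge5$ variables, take the $K=3n+1$ attributes $a_0,\dots,a_n$ and $b_i,c_i$ for $i\in[n]$. The attributes $b_i$ and $c_i$ stand for the two values of variable $i$. For each $i$ include the items
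\[
P_i=(\{a_{i-1}\},\{b_i\},\{c_i\}),\qquad P_i'=(\{a_i\},\{b_i\},\{c_i\}).
\]
Include also two binary items for each of the following \emph{forbidden} sets: every $\{b_i,c_i\}$; for every clause, the set of values that falsifies it; and the two sets $\{a_0,b_2,c_2\}$ and $\{a_n,b_1,c_1\}$.

\paragraph{Satisfiable formulas.}
Let $U$ consist of all the $a_i$ and the values of a satisfying assignment. It contains no forbidden set. On the profiles $\alpha\subseteq U$, the steps not lying in $U$ have constant $f_s$, and deleting them does not change the row space. What remains is a design with $2n$ two-step items and $2n+1$ attributes. By Theorem~\ref{thm:rank}, these columns of $\TT$ are linearly dependent for every $\bb$. So the model is nowhere identifiable.

\paragraph{Unsatisfiable formulas.}
We show by induction on $|U|$ that every set $U$ is attainable. If $U$ contains a forbidden set $F$, add a binary item for $F$ to a selection with union $U\setminus F$. Otherwise $U$ contains at most one of $b_i,c_i$ for each $i$. Since the formula is unsatisfiable, it contains neither for some $i_0$. For $i<i_0$, assign $a_{i-1}$ to $P_i$ and the value of variable $i$ to $P_i'$. Assign $a_{i_0-1}$ to $P_{i_0}$ and $a_{i_0}$ to $P_{i_0}'$. For $i>i_0$, assign the value of variable $i$ to $P_i$ and $a_i$ to $P_i'$. Each attribute of $U$ now has a pure step in its own item, so $U$ is attainable.

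Hence $\TT$ has full column rank. Consider a subtest of at most four single steps that lie in a set of at most three attributes. The rows of each item span at most four dimensions, so $w\ge2^{K-3}/4^4>8$ and the subtest is admissible.

Every step except $\{a_0\}$ and $\{a_n\}$ has a copy in another item, so Lemma~\ref{lem:cover} identifies both of its parameters. The step $\{a_0\}$ lies in $\{a_0,b_2,c_2\}$, which identifies its $\beta^+$. That set is in turn covered by the steps $\{a_0\}$, $\{b_2\}$, $\{c_2\}$ of $P_1$, $P_2$, $P_2'$, which identifies its $\beta^-$. The same argument applies to $\{a_n\}$, with the items $P_n'$, $P_1$, $P_1'$. Thus the model is generically identifiable exactly when the formula is unsatisfiable.
\end{proof}

\end{document}
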